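\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{leftmargin=*,label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Var}{Var}
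\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}

\title{When First-order Conditions Suffice on Wasserstein Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which functionals, convex or not, every KKT point on every Wasserstein ball with absolutely continuous center is a global minimizer. The answer involves a third derivative. We prove that the KKT conditions imply stationarity along mixtures if and only if the first variation has no ``fold'' where it is most concave on the support. This settles the question for functionals that are convex along mixtures. For smooth functionals whose first variations are Lipschitz and have no minimizer, we settle it without any convexity: The KKT conditions are sufficient if and only if this third-order condition and a second-order condition hold at finitely supported measures. As an application, among analytic risk-averse portfolio criteria, the KKT conditions are sufficient exactly for the quasiconcave functions of the first two moments, such as mean-variance and mean-standard deviation.
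\end{abstract}

\section{Introduction}
Up to a sign, evaluating a worst-case risk in distributionally robust optimization (DRO) amounts to solving
\begin{equation}\label{eq:problem}
\inf_{\mu\in\Ptwo(\R^d)}\{J(\mu): W_2(\mu,\hat\mu)\le\eps\}.
\end{equation}
Lanzetti, Bolognani, and D\"orfler~\cite[\S3.3]{LBD} show that absolutely continuous minimizers satisfy
\begin{equation}\label{eq:kkt}
\nabla_\mu J(\mu)+2\lambda\big(\Id-T_\mu^{\hat\mu}\big)=0\quad\mu\text{-a.e.},\qquad
\lambda\ge0,\qquad \lambda\big(W_2(\mu,\hat\mu)-\eps\big)=0,
\end{equation}
where $T_\mu^{\hat\mu}$ is the optimal transport map. They also prove a converse, provided that $J$ is $\alpha$-convex along generalized geodesics and $2\lambda\ge\alpha^-$. The role of this bound on the multiplier varies from one problem to another.

\begin{example}[trust regions]
For a quadratic function on a Euclidean ball, the analogous bound singles out the global minimizers among the KKT points~\cite{MS}. It cannot be dropped: The point $-1$ is a KKT point of $-x^2$ on $[-1,3]$.
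\end{example}

\begin{example}[mean-variance]\label{ex:mv}
Let $-J(\mu)=\E^\mu[\ip wx]+\rho\Var^\mu[\ip wx]$, so that $\alpha=-2\rho\norm w^2$. In solving this problem, \cite[\S4.2]{LBD} observes that the monotonicity of $T_\mu^{\hat\mu}$ forces $\lambda\ge\rho\norm w^2$. This is exactly the required bound. Hence, although $J$ is not geodesically convex, \eqref{eq:kkt} alone is sufficient.
\end{example}

\begin{example}[a norm-like loss]\label{ex:norm}
Let $-J(\mu)=\E^\mu[(1+\norm x^2)^{1/2}]$, so that $\alpha=-1$. Since \eqref{eq:kkt} gives $2\lambda\eps<1$, the bound fails whenever $\eps\ge1$. We will see that \eqref{eq:kkt} is nevertheless sufficient for all radii if $d\ge2$, while it is not sufficient if $d=1$.
\end{example}

In this work, we explain the coincidence in Example~\ref{ex:mv} by studying the following question: \emph{For which functionals is \eqref{eq:kkt} sufficient for global optimality, with no bound on the multiplier?}

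To our knowledge, the question has not been considered. The necessary conditions of~\cite{LBD} are extended to nonsmooth problems in~\cite{LTD}. Existing guarantees of global optimality typically rely on a large multiplier~\cite{LBD,SND} or on information about the support~\cite{CB,ZP}. Stationarity along mixtures is sufficient for concave risk measures~\cite{SM}, but checking it requires the solution of a global linear problem. The recent work~\cite{ASSCK} uses cyclical monotonicity as a necessary condition to improve the maps computed in adversarial training. For absolutely continuous data, our results say exactly when stationarity and cyclical monotonicity together are sufficient. Second-order conditions for unconstrained problems appear in~\cite{YKS}, and explicit solutions for mean-variance criteria in~\cite{JZZ,LBD,NSFK}.

Our third-order condition has a classical relative. A hypersurface is called Dupin if each principal curvature is constant along its curvature surfaces. This property is tied to the absence of superfluous critical points of distance functions~\cite{Banchoff,Pinkall,Thorbergsson}; see the survey~\cite{Cecil}, which also reports on recent work of Wiesendorf. Our Euclidean Lemma~\ref{lem:euclid} is a one-sided variant of this principle for graphs and paraboloids, and we do not claim the principle as new. Likewise, proving uniqueness by counting fixed point indices is a classical device~\cite{Dierker}.

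\paragraph{Contributions}
First, we characterize the smooth functionals for which \eqref{eq:kkt} implies stationarity along mixtures (Theorem~\ref{thm:fold}). This answers the question for smooth risk measures that are concave along mixtures. Second, under a Lipschitz and a non-satiation assumption, we answer it with no convexity at all (Theorem~\ref{thm:complete}). Here, the Hessian of the Lagrangian need not be coercive, and the main step shows that it is nevertheless positive definite on the tangent space of the constraint. Third, we prove that functions of mean and variance are the only analytic risk-averse portfolio criteria that behave as in Example~\ref{ex:mv} (Theorem~\ref{thm:mv}).

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:opt} states the characterizations, Section~\ref{sec:dro} applies them to DRO, and Section~\ref{sec:concl} concludes. The appendix contains all proofs.

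\paragraph{Notation}
We write $\Ptwo(\R^d)$ for the probability measures with finite second moment, endowed with $W_2$, and $W_p$ for the type-$p$ Wasserstein distance. The set of couplings is $\Gamma(\mu,\nu)$ and the pushforward is $T_\#\mu$. We use $|A|$ for the Lebesgue measure, $\mathcal H^s$ for the Hausdorff measure, $f^*$ for the convex conjugate, and $\cof$ for the cofactor matrix. Finally, $\alpha^-=\max\{-\alpha,0\}$, and $\norm v_\mu$ is the norm of a vector field in $L^2(\mu)$.

\section{Stationarity in the Wasserstein Space}\label{sec:prelim}

\subsection{Smooth Functionals and KKT Points}
The following assumption is in force throughout. The set $\Dom$ accommodates functionals such as the standard deviation, which is not differentiable at Dirac measures.

\begin{assumption}[smoothness]\label{ass:smooth}
The functional $J:\Ptwo(\R^d)\to\R$ is continuous. There are an open set $\Dom\subset\Ptwo(\R^d)$, containing all absolutely continuous measures, and \emph{first variations} $V_\mu\in C^3(\R^d)$, $\mu\in\Dom$, with $V_\mu(0)=0$ and bounded Hessian, such that
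\begin{enumerate}
\item $\mu\mapsto\nabla V_\mu(0)$ and $(\mu,x)\mapsto\nabla^3V_\mu(x)$ are continuous, and $\mu\mapsto\nabla^2V_\mu$ is continuous for the supremum norm;
\item $J(\nu)-J(\mu)=\int_0^1\int V_{(1-t)\mu+t\nu}\dd(\nu-\mu)\dd t$ whenever all these mixtures lie in $\Dom$.
\end{enumerate}
\end{assumption}

The Wasserstein gradient is then $\nabla_\mu J(\mu)=\nabla V_\mu$.

\begin{definition}[two notions of stationarity]
Let $\hat\mu\in\Ptwo(\R^d)$ be absolutely continuous, let $\eps>0$, and let $\mu\in\Dom$ be feasible for \eqref{eq:problem}. We call $\mu$ a \emph{KKT point} if it is absolutely continuous and satisfies \eqref{eq:kkt} for some $\lambda$. We call $\mu$ \emph{mixture-stationary} if it minimizes $\nu\mapsto\int V_\mu\dd\nu$ over the feasible set. We say that \emph{the KKT conditions are sufficient for $J$} if, for all such $\hat\mu$ and $\eps$, every KKT point is a global minimizer.
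\end{definition}

Wasserstein balls are closed under mixtures, so local minimizers in $\Dom$ are mixture-stationary. If $J$ is convex along mixtures, then mixture-stationary measures are global minimizers.

\subsection{Concavity and Folds}
For $V\in C^3(\R^d)$, $k\ge0$, and $\mu\in\Dom$, we set
\begin{gather*}
\kappa_V(x)=\big(\lambda_{\min}(\nabla^2V(x))\big)^-,\qquad
\kappa(\mu)=\sup_{x\in\supp\mu}\kappa_{V_\mu}(x),\\
D_k^V(z,x)=V(z)-V(x)-\ip{\nabla V(x)}{z-x}+\tfrac k2\norm{z-x}^2 .
\end{gather*}
Thus, $\kappa(\mu)$ is the largest concavity experienced by the particles of $\mu$.

\begin{definition}[fold]
A point $x$ is a \emph{fold} of $V$ if the smallest eigenvalue of $\nabla^2V(x)$ is negative and simple, and its eigenvector $e$ satisfies $\nabla^3V(x)[e,e,e]\ne0$. The functional $J$ is \emph{fold-free} if no finitely supported $\mu\in\Dom$ has an atom $x$ that is a fold of $V_\mu$ and satisfies $\kappa_{V_\mu}(x)=\kappa(\mu)$.
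\end{definition}

The observation from~\cite{LBD} recalled in Example~\ref{ex:mv} has the following general form.

\begin{lemma}[hidden second-order condition]\label{lem:hidden}
Every KKT point satisfies $2\lambda\ge\kappa(\mu)$.
\end{lemma}

\section{Sufficiency of the KKT Conditions}\label{sec:opt}

\subsection{The Third-order Condition}
Lemma~\ref{lem:hidden} controls $V_\mu$ only on the support of $\mu$, whereas mass may be moved anywhere. Our first result identifies when this local control is enough.

\begin{theorem}[from KKT points to mixture-stationarity]\label{thm:fold}
The following are equivalent:
\begin{enumerate}
\item for every absolutely continuous center and every radius, all KKT points are mixture-stationary;
\item $D^{V_\mu}_{\kappa(\mu)}(z,x)\ge0$ for all $\mu\in\Dom$, $x\in\supp\mu$, and $z\in\R^d$;
\item $J$ is fold-free.
\end{enumerate}
If they fail, then some KKT point with smooth, compactly supported density is not even a local minimizer.
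\end{theorem}

\begin{corollary}[functionals convex along mixtures]\label{cor:convex}
Let $J$ be convex along mixtures. Then, the KKT conditions are sufficient for $J$ if and only if $J$ is fold-free. Otherwise, some KKT point is a local minimizer of \eqref{eq:problem} with respect to $W_\infty$, but not with respect to $W_2$.
\end{corollary}

In the second case, no optimality condition of any order that is based on the variations $(\Id+s\nabla\psi)_\#\mu$, $\psi\in C_c^\infty(\R^d)$, can discard the spurious point.

\subsection{Functionals without Convexity}
To drop convexity, we need a second derivative in the measure and some compactness.

\begin{assumption}[Lipschitz regularity and non-satiation]\label{ass:second}
We have $\Dom=\Ptwo(\R^d)$, and
\begin{enumerate}
\item there are continuous matrix-valued kernels $K_\mu(x,x')=K_\mu(x',x)^\top$ such that, for all $\gamma\in\Gamma(\mu,\nu)$ and $a\in\R^d$,
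\[
\nabla V_\nu(a)-\nabla V_\mu(a)=\int_0^1\!\!\int K_{\mu_t}(a,x_t)(z-x)\dd\gamma(x,z)\dd t,
\]
where $\mu_t$ is the law of $x_t=(1-t)x+tz$ under $\gamma$;
\item the maps $\mu\mapsto\nabla V_\mu,\nabla^2V_\mu,K_\mu$ are bounded and $W_1$-Lipschitz for the supremum norm;
\item no $V_\mu$ attains its infimum over $\R^d$.
\end{enumerate}
\end{assumption}

Items (i) and (ii) hold for expected values, interaction functionals, functionals $F(\E^\mu[\phi])$ with vector-valued $\phi$, and their sums, whenever the data have bounded continuous derivatives of orders one to three. Item (iii) says that the adversary in DRO always profits from a larger budget. The second derivative of $s\mapsto J((\Id+sv)_\#\mu)$ at $s=0$ is
\[
H_\mu(v)=\int\ip{\nabla^2V_\mu\, v}{v}\dd\mu+\iint\ip{v(x)}{K_\mu(x,x')v(x')}\dd\mu(x)\dd\mu(x').
\]

\begin{theorem}[local characterization of sufficiency]\label{thm:complete}
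Let Assumption~\ref{ass:second} hold. Then, the KKT conditions are sufficient for $J$ if and only if
\begin{enumerate}
\item $J$ is fold-free; and
\item for every finitely supported $\mu$ with $\norm{\nabla V_\mu}_\mu\ne0$ and every vector field $v$,
\begin{equation}\label{eq:second}
\int\ip{\nabla V_\mu}{v}\dd\mu=0\quad\Longrightarrow\quad H_\mu(v)+\kappa(\mu)\norm v_\mu^2\ge0 .
\end{equation}
\end{enumerate}
In this case, \eqref{eq:problem} has exactly one local minimizer whenever $\hat\mu$ has compact support and bounded density.
\end{theorem}

\begin{remark}
We add three comments. First, neither condition involves a center, a radius, or an optimal transport problem. Second, if $J(\mu)=F(\E^\mu[x])$, then $\kappa\equiv0$, and \eqref{eq:second} is the classical second-order test for quasiconvexity of a function without critical points~\cite{Otani}. Third, absolute continuity is essential to the question. In Example~\ref{ex:mv} with $\hat\mu=\delta_0$, the measure $\delta_{\eps w/\norm w}$ satisfies \eqref{eq:kkt}, but it is not optimal for large $\eps$.
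\end{remark}

\section{Application to Worst-case Risk}\label{sec:dro}

\subsection{Expected Values}
For expected values, the criterion concerns a single function.

\begin{proposition}[expected values]\label{prop:linear}
Let $J(\mu)=\E^\mu[V]$, where $V\in C^3(\R^d)$ has bounded Hessian. The KKT conditions are sufficient for $J$ if and only if $V$ has no fold. In particular:
\begin{enumerate}
\item if $V(x)=\ell(\ip wx)$ with $w\ne0$, they are sufficient if and only if $\ell$ is convex or quadratic;
\item if $\R^d=\R^{n\times r}$ with $n>r$, and $V(x)=g(x^\top x)$ with $g$ smooth and convex, they are sufficient.
\end{enumerate}
\end{proposition}

This proves the claims of Example~\ref{ex:norm}. Item (ii) also covers the loss $-V(x)=\log\det(I+x^\top x)$.

\begin{example}[neither kind of convexity]
On $\Ptwo(\R^3)$, let
\[
J(\mu)=-\int\sqrt{1+x_1^2+x_2^2}\dd\mu(x)+\frac12\iint\sqrt{1+(x_3-x_3')^2}\dd\mu(x)\dd\mu(x').
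\]
This functional is convex neither along geodesics nor along mixtures, and it satisfies Assumption~\ref{ass:second}. The second term adds a convex function of $x_3$ to $V_\mu$, which creates no fold, and it contributes a non-negative term to $H_\mu$. By Theorem~\ref{thm:complete}, the KKT conditions are sufficient.
\end{example}

\subsection{A Characterization of Mean-Variance Criteria}
Let $R:\Ptwo(\R)\to\R$ satisfy Assumption~\ref{ass:smooth}, with $\Dom$ the set of non-Dirac measures and with first variations $r_\nu$. We call $R$ \emph{risk-averse} if dilations about the mean increase it at a positive rate; i.e., $\int r_\nu'(s)(s-\E^\nu[s])\dd\nu(s)>0$ for all $\nu\in\Dom$. We call $R$ \emph{analytic} if, for each $N$ and $\nu=\frac1N\sum_i\delta_{s_i}$, the map $(s,s_1,\dots,s_N)\mapsto r_\nu'(s)$ is real analytic wherever the $s_i$ are not all equal.

\begin{theorem}[rigidity of mean-variance]\label{thm:mv}
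Let $R$ be analytic and risk-averse, let $w\neq0$, and let $J(\mu)=-R(\ip w\cdot_\#\mu)$. The KKT conditions are sufficient for $J$ if and only if
\[
R(\nu)=\Phi\big(\E^\nu[s],\E^\nu[s^2]\big)\qquad\text{for all non-Dirac }\nu,
\]
where $\Phi$ is continuously differentiable and quasiconcave on $\{q\in\R^2:q_2>q_1^2\}$.
\end{theorem}

The concave functions $q_1+\rho(q_2-q_1^2)$ and $q_1+\rho(q_2-q_1^2)^{1/2}$ give the two nonlinear risk measures of~\cite[\S4]{LBD}. So, the a priori bound used there for the standard deviation is not needed. In contrast, the smoothed conditional value-at-risk $\min_\theta\{\theta+a^{-1}\E^\nu[\log(1+e^{s-\theta})]\}$, $a\in(0,1)$, has spurious KKT points.

\begin{example}[analyticity is needed]
Let $\ell$ be smooth, with $\ell(s)=s^2/2$ for $s\ge0$, $\ell''=1/2$ for $s\le-1$, and $\ell''$ non-decreasing. The functional $R(\nu)=\min_\theta\E^\nu[\ell(s-\theta)]$ is risk-averse and concave along mixtures. Its first variation is $\ell(\cdot-\theta_\nu)$ up to a constant, where $\theta_\nu$ is the minimizer, and so it is not quadratic. Since $\E^\nu[\ell'(s-\theta_\nu)]=0$, a finitely supported $\nu$ has an atom in $[\theta_\nu,\infty)$. Hence, the atoms with the largest $r_\nu''$ are global maximizers of $r_\nu''$, and $r_\nu'''$ vanishes there. By Corollary~\ref{cor:convex}, the KKT conditions are sufficient.
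\end{example}

\section{Conclusions}\label{sec:concl}
On Wasserstein balls, the first-order conditions contain a second-order condition, because the transport map has to be optimal. We showed that whether this makes them sufficient is decided locally, by a third-order and a second-order test at finitely supported measures. The third-order test already singles out functions of mean and variance among analytic risk-averse portfolio criteria. We leave open whether Theorem~\ref{thm:complete} extends to first variations of quadratic growth, which Theorems~\ref{thm:fold} and~\ref{thm:mv} allow, and what replaces folds for other transport costs.

\appendix
\section{Technical Preliminaries}
A plan between measures in $\Ptwo(\R^d)$ is optimal if and only if it is concentrated on a cyclically monotone set~\cite[\S6.1]{AGS}. If $T_\#\mu=\hat\mu$, the gluing lemma~\cite[Lemma 5.3.2]{AGS} gives, for every $\nu$, a plan
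\begin{equation}\label{eq:glue}
\gamma\in\Gamma(\mu,\nu)\quad\text{with}\quad\int\norm{z-T(x)}^2\dd\gamma(x,z)=W_2(\nu,\hat\mu)^2 .
\end{equation}
Moreover, if $\nabla V(x)=k(T(x)-x)$, then
\begin{equation}\label{eq:square}
D_k^V(z,x)=V(z)-V(x)+\tfrac k2\big(\norm{z-T(x)}^2-\norm{x-T(x)}^2\big).
\end{equation}
We use the area formula for Lipschitz maps~\cite[3.2.3]{Federer}. We also use that, if $N\subset\R^d\times\R$ is $\mathcal H^d$-null, then $\{p:(p,k)\in N\}$ is $\mathcal H^{d-1}$-null for almost every $k$~\cite[2.10.25]{Federer}. The next lemma is standard.

\begin{lemma}[Laplacian of a convex function]\label{lem:laplace}
Let $u:\R^d\to\R$ be convex. The measure $\Delta u$ vanishes on $\mathcal H^{d-1}$-null sets. If $x\in\partial u(p)$, $x'\in\partial u(p')$, and $\norm{p-p'}\le r$, then $\norm{x-x'}\le C_d\,r^{1-d}\Delta u(B_{4r}(p))$.
\end{lemma}
\begin{proof}
Testing against a cutoff function gives $\Delta u(B_r)\le Cr^{d-1}$ locally, whence the first claim. For the second, subtract an affine function so that $x=0$ and $u\ge u(p)=0$. The mean $\bar u(t)$ of $u$ over $\partial B_t(p)$ is convex, vanishes at $0$, and has left derivative $c_dt^{1-d}\Delta u(B_t(p))$. By subharmonicity,
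$r\norm{x'}\le\sup_{B_{2r}(p)}u\le C\bar u(4r)\le Cr^{2-d}\Delta u(B_{4r}(p))$.
\end{proof}

\begin{lemma}[uniqueness of fixed points]\label{lem:index}
Let $\Theta$ be a continuous self-map of a non-empty compact convex subset $\Ball$ of a normed space. Suppose that each fixed point $\mu$ has a neighborhood in which $\mu'=(1-s)\mu+s\Theta(\mu')$ with $s\in[0,1]$ forces $\mu'=\mu$. Then, $\Theta$ has exactly one fixed point.
\end{lemma}
\begin{proof}
The fixed point index on relatively open subsets of $\Ball$ is additive, is homotopy invariant, and equals $1$ for a constant map with value in the subset~\cite[Theorem 11.1]{Amann}. By hypothesis, each fixed point is isolated and has index $1$. By convexity, the index on $\Ball$ is also $1$.
\end{proof}

\section{Proofs}
\subsection{Useful Lemmas}

\begin{lemma}[functions without folds]\label{lem:euclid}
Let $k_0\ge0$, and suppose that $V\in C^3(\R^d)$ has no fold in $G=\{\kappa_V>k_0\}$.
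\begin{enumerate}
\item If $k\ge\max\{k_0,\kappa_V(x)\}$, then $D_k^V(z,x)\ge0$ for all $z$.
\item If $V$ is Lipschitz, then for almost every $k>k_0$ the function $f=V+\frac k2\norm\cdot^2$ satisfies
\begin{equation}\label{eq:laplace}
\int f^*\Delta\chi\dd p=\int_{\{\nabla^2f\succ0\}}\chi(\nabla f)\,\tr\cof\nabla^2f\dd x\qquad\forall\chi\in C_c^\infty(\R^d).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\kappa=\kappa_V$, a locally Lipschitz function. At each $x\in G$, the smallest eigenvalue of $\nabla^2V(x)$ has a unit eigenvector $e$ with $\nabla^3V(x)[e,e,e]=0$. For a simple eigenvalue, this is the hypothesis. Otherwise, it holds because a continuous odd function on a circle has a zero. The non-negative function $\kappa+\nabla^2V[e,e]$ vanishes at $x$, so $\partial_e\kappa(x)=0$ if $\kappa$ is differentiable at $x$. At such points, the differential of $F(x)=(\nabla V(x)+\kappa(x)x,\kappa(x))$ annihilates $e$. By the area formula, $\mathcal H^d(F(G))=0$.

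(i) By continuity, we may assume $k>\max\{k_0,\kappa(x)\}$. Fix $z$. The set $N=\{p-lz:(p,l)\in F(G)\}$ is Lebesgue-null, and $\nabla V+k(\Id-z)$ is a local diffeomorphism at $x$. After an arbitrarily small perturbation of $x$, we may thus assume that $p=\nabla V(x)+k(x-z)\notin N$. Continue $x(k)=x$, by the implicit function theorem, to a maximal branch $x(l)$, $l\in[k,l^*)$, of solutions of
\[
\nabla V(x(l))+l(x(l)-z)=p,\qquad\kappa(x(l))<l .
\]
Since $\dot x=-(\nabla^2V+lI)^{-1}(x-z)$, the distance $\norm{x(l)-z}$ is non-increasing. If $l^*<\infty$, an accumulation point $\bar x$ solves the equation at $l^*$, with $\kappa(\bar x)\le l^*$. Equality would give $p\in N$, while strict inequality would allow us to extend the branch. So, $l^*=\infty$ and $\norm{x(l)-z}=O(1/l)$. The function
\[
\Psi(l)=V(x(l))-\ip p{x(l)-z}+\tfrac l2\norm{x(l)-z}^2
\]
has derivative $\frac12\norm{x(l)-z}^2\ge0$ and limit $V(z)$. Hence, $D_k^V(z,x)=V(z)-\Psi(k)\ge0$.

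(ii) Let $k>k_0$ and $P=\{\nabla^2f\succ0\}$. By (i), each $x\in P$ minimizes $f-\ip{\nabla f(x)}\cdot$. By the inverse function theorem, $f^*$ is therefore $C^2$ on the open set $\nabla f(P)$, where $\nabla f^*$ is the inverse of $\nabla f|_P$. If $p\notin\nabla f(P)$, a minimizer $x$ of $f-\ip p\cdot$ has $\kappa(x)=k$, so that $(p,k)\in F(G)$. For almost every $k$, these $p$ form an $\mathcal H^{d-1}$-null set. Then, by Lemma~\ref{lem:laplace}, $\Delta f^*$ is concentrated on $\nabla f(P)$, and a change of variables gives \eqref{eq:laplace}.
\end{proof}

\begin{lemma}[cyclically monotone obstructions]\label{lem:finite}
Let $V\in C^3(\R^d)$ have bounded Hessian, let $A$ be finite, and let $k_0=\max_A\kappa_V$. Suppose that $D_{k_0}^V(\cdot,a)$ takes a negative value for some $a\in A$. Then, there are a finite set $B\supset A$, a number $k>\max_B\kappa_V$, numbers $(c_b)_{b\in B}$, and points $b_0\in B$, $z_0\in\R^d$ such that
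\begin{equation}\label{eq:strict}
D_k^V(b',b)+c_{b'}-c_b>0\quad\text{for all distinct }b,b'\in B,\qquad D_k^V(z_0,b_0)<0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $k_1\in(k_0,\infty)$ be the least number with $D_{k_1}^V(\cdot,a)\ge0$ for all $a\in A$. If $D_{k_1}^V(a',a)>0$ for all distinct $a,a'\in A$, take $B=A$, $c=0$, and $k$ slightly below $k_1$.

Otherwise, $D_{k_1}^V(a',a)=0$ for some $a\ne a'$. The gradient of $D_{k_1}^V(a',\cdot)$ at $a$ is $-(\nabla^2V(a)+k_1I)(a'-a)\ne0$. So, there is $b_0\notin A$ near $a$ with $\kappa_V(b_0)<k_1$ and $D_{k_1}^V(a',b_0)<0$. Let $k_2>k_1$ be the least number with $D_{k_2}^V(\cdot,b_0)\ge0$. Note that $D_{k_2}^V(z,b)>0$ for all $b\in A$ and $z\neq b$. Put $B=A\cup\{b_0\}$, $c=0$ on $A$, and $c_{b_0}=-\delta$ for a small $\delta>0$. The first group of inequalities in \eqref{eq:strict} then holds at $k_2$, and every $k$ slightly below $k_2$ has the required properties.
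\end{proof}

We call a center \emph{regular} if it has compact support and bounded density.

\begin{lemma}[regular centers suffice]\label{lem:regular}
Suppose that Theorem~\ref{thm:fold}(ii) holds and that, for regular centers, all KKT points are global minimizers. Then, for all $\mu\in\Dom$, $\nu\in\Ptwo(\R^d)$, and $\gamma\in\Gamma(\mu,\nu)$,
\begin{equation}\label{eq:global}
\int\Big(\ip{\nabla V_\mu(x)}{z-x}-\frac{\kappa(\mu)}2\norm{z-x}^2\Big)\dd\gamma>0\quad\Longrightarrow\quad J(\nu)\ge J(\mu).
\end{equation}
\end{lemma}
\begin{proof}
The integral stays positive if $\kappa(\mu)$ is replaced by a slightly larger $k$. Restrict $\mu$ to large balls, normalize, and mollify at sufficiently small scales. This gives $\mu_n\to\mu$ with compact support, bounded density, and $\kappa(\mu_n)<k$. By gluing, there are $\gamma_n\in\Gamma(\mu_n,\nu)$ converging to $\gamma$ in $W_2$.

By Theorem~\ref{thm:fold}(ii), $T_n=\Id+\nabla V_{\mu_n}/k$ is cyclically monotone on $\supp\mu_n$, and it is a local diffeomorphism there. So, $T_n$ is optimal and $(T_n)_\#\mu_n$ is regular. For large $n$, positivity of the integral reads
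\[
\int\norm{z-T_n(x)}^2\dd\gamma_n<\norm{\Id-T_n}_{\mu_n}^2=:\eps_n^2 .
\]
Hence, $\mu_n$ is a KKT point for the center $(T_n)_\#\mu_n$ and the radius $\eps_n$, and $\nu$ is feasible. Thus, $J(\nu)\ge J(\mu_n)\to J(\mu)$.
\end{proof}

\subsection{Proofs of the Statements of Sections~\ref{sec:prelim} and~\ref{sec:opt}}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
The $C^1$ map $\nabla V_\mu+2\lambda\Id$ agrees with $2\lambda T_\mu^{\hat\mu}$, and is therefore monotone, on a set of full $\mu$-measure. Its Jacobian is positive semidefinite at the Lebesgue density points of this set. Since $\mu$ is absolutely continuous, the closure of these points contains $\supp\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
(iii)$\Rightarrow$(ii). We claim that
\begin{equation}\label{eq:nofold}
V_\mu\text{ has no fold in }\{\kappa_{V_\mu}>\kappa(\mu)\},\qquad\text{for every }\mu\in\Dom .
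\end{equation}
Suppose that $x$ is such a fold. Take finitely supported $\mu_n\to\mu$ with $x\in\supp\mu_n\subset\{x\}\cup\supp\mu$. By Assumption~\ref{ass:smooth}(i), for large $n$ the point $x$ is a fold of $V_{\mu_n}$ and $\kappa_{V_{\mu_n}}(x)=\kappa(\mu_n)$, which contradicts (iii). Now (ii) follows from Lemma~\ref{lem:euclid}(i).

(ii)$\Rightarrow$(i). Let $\mu$ be a KKT point, $k=2\lambda$, and $T=T_\mu^{\hat\mu}$. By Lemma~\ref{lem:hidden}, $D_k^{V_\mu}(\cdot,x)\ge0$ for $x\in\supp\mu$. For feasible $\nu$, integrate \eqref{eq:square} against the plan \eqref{eq:glue} to get
\begin{equation}\label{eq:integrate}
\int V_\mu\dd(\nu-\mu)\ge\lambda\big(W_2(\mu,\hat\mu)^2-W_2(\nu,\hat\mu)^2\big)\ge0 .
\end{equation}

(i)$\Rightarrow$(iii). Suppose that $\mu_0$ and its atom $a$ violate fold-freeness. By Taylor's formula,
\[
D^{V_{\mu_0}}_{\kappa(\mu_0)}(a+se,a)=\tfrac16s^3\nabla^3V_{\mu_0}(a)[e,e,e]+o(s^3),
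\]
so Lemma~\ref{lem:finite} applies to $V_{\mu_0}$ and $A=\supp\mu_0$. Choose small disjoint open balls $U_b$ around the points $b\in B$, with union $U$, and set $c(x)=c_b$ on $U_b$. By \eqref{eq:strict} and continuity, for all $\mu$ near $\mu_0$ the function $V=V_\mu$ satisfies $\kappa_V<k$ on $U$, $\kappa_V>0$ on $U_a$, $D_k^V(z_0,\cdot)<0$ on $U_{b_0}$, and
\begin{equation}\label{eq:cyclic}
D_k^V(x',x)+c(x')-c(x)\ge0\qquad\forall x,x'\in U.
\end{equation}
Within a single ball, \eqref{eq:cyclic} follows from $\kappa_V<k$. Fix such a $\mu$ that has a smooth density with compact support in $U$ and charges every ball.

Summing \eqref{eq:cyclic} along cycles shows that $T=\Id+\nabla V/k$ is cyclically monotone on $U$. It is also a local diffeomorphism there, so $\hat\mu=T_\#\mu$ is absolutely continuous. Since $\nabla^2V\ne0$ on $U_a$, we have $\eps=W_2(\mu,\hat\mu)=\norm{\nabla V}_\mu/k>0$. Hence, $\mu$ is a KKT point with $\lambda=k/2$.

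Let $Z=z_0$ on $U_{b_0}$ and $Z=\Id$ elsewhere, and put $\delta=\norm{Z-T}_\mu^2-\eps^2$. By \eqref{eq:square}, $\int(V\circ Z-V)\dd\mu+k\delta/2<0$. For $\theta\in\R$, the measures $\nu_t=(1-t)(\Id+\theta t(T-\Id))_\#\mu+tZ_\#\mu$ satisfy
\[
W_2(\nu_t,\hat\mu)^2\le\eps^2+t(\delta-2\theta\eps^2)+o(t),\qquad
\int V\dd(\nu_t-\mu)=t\Big(\int(V\circ Z-V)\dd\mu+\theta k\eps^2\Big)+o(t).
\]
For $\theta$ slightly above $\delta/(2\eps^2)$, both coefficients of $t$ are negative. So, $\mu$ is not mixture-stationary, and hence not a local minimizer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
The equivalence follows from Theorem~\ref{thm:fold}. For the last claim, take the KKT point $\mu$ just constructed. A feasible $\nu$ that is $W_\infty$-close to $\mu$ gives each $U_b$ the same mass as $\mu$. By \eqref{eq:cyclic}, $\int D_k^V\dd\gamma\ge0$ for the plan \eqref{eq:glue}. Thus, \eqref{eq:integrate} holds, and convexity gives $J(\nu)\ge J(\mu)$.
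\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
We start with necessity. Theorem~\ref{thm:fold} gives (i), and Lemma~\ref{lem:regular} gives \eqref{eq:global}. Let $\mu$ and $v$ be as in (ii), and choose $\beta$ with $2\beta\norm{\nabla V_\mu}_\mu^2>\kappa(\mu)\norm v_\mu^2$. For small $s\neq0$, we may apply \eqref{eq:global} to $z=x+sv(x)+s^2\beta\nabla V_\mu(x)$. This yields $s^2(\beta\norm{\nabla V_\mu}_\mu^2+\frac12H_\mu(v))+o(s^2)\ge0$. Letting $\beta$ decrease proves \eqref{eq:second}.

We now assume (i) and (ii). Note that \eqref{eq:second} extends to compactly supported $\mu$ with $\norm{\nabla V_\mu}_\mu\neq0$ and to $v$ continuous on $\supp\mu$. Indeed, approximate $\mu$ by measures $\mu_n$ carried by finite subsets of $\supp\mu$, and correct $v$ by vanishing multiples of $\nabla V_{\mu_n}$.

Fix a regular center $\hat\mu$ and $\eps>0$. The feasible set $\Ball$ is convex and $W_1$-compact, and $W_1$ is induced by a norm on signed measures. In Steps 1--5, we show that $\Ball$ contains exactly one mixture-stationary measure.

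\smallskip\noindent\emph{Step 1: Best responses.}
For $\mu\in\Ball$ and $k>0$, let $X_{\mu,k}(y)$ minimize $V_\mu+\frac k2\norm{\cdot-y}^2$. Minimizers are subgradients of $(V_\mu+\frac k2\norm\cdot^2)^*$ at $ky$, so they are unique for almost every $y$. They satisfy
\begin{equation}\label{eq:foc}
\nabla V_\mu(X_{\mu,k}(y))=k(y-X_{\mu,k}(y)),
\end{equation}
and so lie within $C/k$ of $y$. By dominated convergence, $E(\mu,k)=\norm{X_{\mu,k}-\Id}^2_{\hat\mu}$ is jointly continuous. It tends to $0$ as $k\to\infty$. It tends to $\infty$ as $k\to0$ by Fatou's lemma, since an accumulation point of $X_{\mu,k}(y)$ would minimize $V_\mu$.

Comparing the two minimization problems shows that $\norm{X_{\mu,k}(y)-y}\geq\norm{X_{\mu,k'}(y)-y}$ for $k<k'$. For almost every $y$, equality forces the two minimizers to coincide, and hence to equal $y$ by \eqref{eq:foc}. So, $E(\mu,\cdot)$ is strictly decreasing where it is positive. Consequently, $E(\mu,k)=\eps^2$ has a unique solution $k(\mu)$, which is continuous in $\mu$.

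Set $X_\mu=X_{\mu,k(\mu)}$ and $\Theta(\mu)=(X_\mu)_\#\hat\mu$. Then, $\Theta:\Ball\to\Ball$ is $W_1$-continuous. Integrating the minimality of $X_\mu$ against any plan of cost at most $\eps^2$ shows that $\Theta(\mu)$ is the unique minimizer of $\int V_\mu\dd\nu$ over $\Ball$. The mixture-stationary measures are thus the fixed points of $\Theta$.

\smallskip\noindent\emph{Step 2: Little mass is nearly degenerate.}
Let $\mu$ be a fixed point, with compact support $S$. Write $V,K,k,X$ for $V_\mu,K_\mu,k(\mu),X_\mu$, and set
\[
f=V+\tfrac k2\norm\cdot^2,\qquad M=\nabla^2f,\qquad m=\lambda_{\min}(M).
\]
Then, $m\ge0$ on $S$, $\nabla f(X(y))=ky$, and $\norm{\nabla V}_\mu=k\eps>0$. Since $\hat\mu$ has bounded density, $\mu(A)\le C|\nabla f(A\cap S)|$ for Borel sets $A$. By the area formula,
\begin{equation}\label{eq:density}
\mu\le C\,\mathbf 1_S\det M\dd x .
\end{equation}
As $\det M\le Cm$ on $S$, it follows that $\mu(m=0)=0$, $\int m^{-1}\dd\mu<\infty$, and
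\[
\mu(m<\eta)\le C\eta\,|S\cap\{0<m<\eta\}|=o(\eta)\qquad(\eta\downarrow0).
\]
Let $\mu_\eta$ be the normalized restriction of $\mu$ to $\{m\ge\eta\}$. By Assumption~\ref{ass:second}(ii),
\begin{equation}\label{eq:trim}
W_1(\mu_\eta,\mu)=o(\eta),\qquad\kappa(\mu_\eta)\le k-\eta+o(\eta).
\end{equation}
So, trimming lowers $\kappa$ below $k$ by much more than it perturbs the derivatives of $J$.

\smallskip\noindent\emph{Step 3: The measure $\Delta f^*$ is absolutely continuous.}
By \eqref{eq:nofold}, \eqref{eq:trim}, and Lemma~\ref{lem:euclid}(ii), for small $\eta$ there is $l\in(k-\eta/2,k-\eta/4)$ such that $f_\eta=V_{\mu_\eta}+\frac l2\norm\cdot^2$ satisfies \eqref{eq:laplace}. We have $\nabla^2f_\eta=M-(k-l)I+o(\eta)$. Hence, the indicator of $\{\nabla^2f_\eta\succ0\}$ converges pointwise to that of $\{m>0\}$. Moreover, $f_\eta^*\to f^*$ and $\nabla f_\eta\to\nabla f$ locally uniformly, and the functions $\chi(\nabla f_\eta)$ have uniformly bounded supports. So, $f$ satisfies \eqref{eq:laplace} too. Since $\nabla f$ is a local diffeomorphism on $\{m>0\}$, we obtain $\Delta f^*=h\dd p$ with $h\in L^1_{\rm loc}(\R^d)$.

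\smallskip\noindent\emph{Step 4: Linearization.}
Suppose that the hypothesis of Lemma~\ref{lem:index} fails at $\mu$. Then, there are $\mu_n\ne\mu$ converging to $\mu$ and $s_n\to s\in[0,1]$ with $\mu_n=(1-s_n)\mu+s_n\Theta(\mu_n)$. Put
\[
k_n=k(\mu_n),\quad X_n=X_{\mu_n},\quad\delta_n=W_1(\mu_n,\mu)+|k_n-k|,\quad\psi_n=\tfrac k{k_n}V_{\mu_n}-V .
\]
The point $X_n(y)$ minimizes $f+\psi_n-\ip{ky}\cdot$, and $\nabla\psi_n$ and $\nabla^2\psi_n$ are bounded by $C\delta_n$. Along a subsequence, $(k/k_n-1)/\delta_n\to\beta$, and $\nabla\psi_n/\delta_n$ converges locally uniformly to a bounded continuous field $\xi$. Set $v=-M^{-1}\xi$ on $\{m>0\}$. We claim that
\begin{equation}\label{eq:L1}
(X_n-X)/\delta_n\to v\circ X\quad\text{in }L^1(\hat\mu).
\end{equation}
Convergence holds $\hat\mu$-a.e., because $X_n\to X$, $m\circ X>0$, and $\nabla f(X_n)-\nabla f(X)=-\nabla\psi_n(X_n)$.

To prove uniform integrability, fix $y$ with $x'=X_n(y)\ne x=X(y)$. Let $e=(x'-x)/\norm{x'-x}$, let $\delta=C\delta_n$ be a Lipschitz constant of $\psi_n$, and let $z$ minimize $f-\ip{ky+2\delta e}\cdot$. Adding the inequalities that express the minimality of $x'$ and of $z$ gives $2\ip e{x'-z}\le\norm{x'-z}$. By the triangle inequality, $\norm{x'-x}\le3\norm{z-x}$. Lemma~\ref{lem:laplace}, applied to $f^*$, now yields
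\[
\norm{X_n(y)-X(y)}/\delta_n\le C\delta^{-d}\int_{B_{8\delta}(ky)}h\dd p .
\]
The right-hand side converges in $L^1(\hat\mu)$ by Step 3. This proves \eqref{eq:L1}.

Apply Assumption~\ref{ass:second}(i) to the plan $(1-s_n)(\Id,\Id)_\#\mu+s_n(X,X_n)_\#\hat\mu$, and use $\norm{X_n-\Id}_{\hat\mu}^2=\norm{X-\Id}_{\hat\mu}^2$. Dividing by $\delta_n$ and passing to the limit, with \eqref{eq:foc} and \eqref{eq:L1}, gives
\begin{equation}\label{eq:linearized}
\xi=sKv+\beta\nabla V\ \text{ on }\R^d,\qquad\int\ip{\nabla V}v\dd\mu=0,
\end{equation}
where $Kv(x)=\int K(x,x')v(x')\dd\mu(x')$. If $v=0$ $\mu$-a.e., then $W_1(\mu_n,\mu)=o(\delta_n)$ by \eqref{eq:L1} and $\beta=0$ by \eqref{eq:linearized}, which gives the absurd $\delta_n=o(\delta_n)$. So, $v\neq0$. Pairing \eqref{eq:linearized} with $v$, we get
\begin{equation}\label{eq:pair}
0<\int\ip{Mv}v\dd\mu=-s\int\ip{Kv}v\dd\mu<\infty .
\end{equation}

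\smallskip\noindent\emph{Step 5: No such $v$ exists.}
Let $\omega(\eta)=\int_{\{m<\eta\}}\ip{Mv}v\dd\mu$, which tends to $0$ with $\eta$. By the Cauchy--Schwarz inequality, $\int_{\{m<\eta\}}\norm v\dd\mu\le C\sqrt{\omega(\eta)}$. For small $\eta$, we test \eqref{eq:second} at two kinds of measures:
\begin{enumerate}[label=(\alph*)]
\item $\mu'=\mu_\eta$, in which case we set $t=0$;
\item $\mu'=(1-\eta^2)\mu_\eta+\eta^2\delta_{x_0}$, where $x_0\in S$ and $m(x_0)\le\eta/2$. In this case, $t\in[-1,1]$, and $e$ is a unit eigenvector for the smallest eigenvalue of $\nabla^2V_{\mu'}(x_0)$.
\end{enumerate}
In both cases, $W_1(\mu',\mu)=o(\eta)$. This and all estimates below are uniform in $x_0$ and $t$. In case (b), $\kappa(\mu')=\kappa_{V_{\mu'}}(x_0)\le k+o(\eta)$. Define the field and the vector measure
\[
u=(v+c\nabla V)\mathbf 1_{\{m\ge\eta\}},\qquad\sigma=u\,\mu+t\,e\,\delta_{x_0},
\]
with $c$ chosen so that $\int\ip{\nabla V_{\mu'}}{\mathrm d\sigma}=0$. Since $\norm{\nabla V}_\mu>0$, \eqref{eq:linearized} gives $|c|\le C(\sqrt{\omega(\eta)}+|t|)+o(\eta)$.

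Apply \eqref{eq:second} to $\mu'$ and the field $\mathrm d\sigma/\mathrm d\mu'$. The atom contributes only to the double integral, because $(\nabla^2V_{\mu'}(x_0)+\kappa(\mu')I)e=0$. By Assumption~\ref{ass:second}(ii), we obtain
\begin{equation}\label{eq:lower}
Q:=\int\ip{Mu}u\dd\mu+\iint\ip{\mathrm d\sigma(x)}{K(x,x')\,\mathrm d\sigma(x')}\ge\big(k-\kappa(\mu')-o(\eta)\big)\norm u_\mu^2-o(\eta).
\end{equation}
Letting $\eta\to0$ in case (a) gives $\int\ip{Mv+Kv}v\dd\mu\ge0$. By \eqref{eq:pair}, this forces $s=1$, and the integral vanishes.

Next, expand $Q$ around $v\mu$. By \eqref{eq:linearized}, the linear term is
\[
2t\ip{\xi(x_0)}e-2\beta\int\ip{\nabla V}{\mathrm d\sigma}=2t\ip{\xi(x_0)}e+o(\eta).
\]
The quadratic term is at most $C(\omega(\eta)+c^2+t^2)$. Hence,
\begin{equation}\label{eq:upper}
Q\le2t\ip{\xi(x_0)}e+C\big(\omega(\eta)+t^2\big)+o(\eta).
\end{equation}
In case (a), we have $c\to0$, while $\norm{v\mathbf 1_{\{m\ge\eta\}}}_\mu$ is bounded away from $0$. So, \eqref{eq:trim}, \eqref{eq:lower}, and \eqref{eq:upper} give
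\begin{equation}\label{eq:slow}
\eta\big(1+\norm{v\mathbf 1_{\{m\ge\eta\}}}_\mu^2\big)\le C\omega(\eta).
\end{equation}
In case (b), the right-hand side of \eqref{eq:lower} is therefore at least $-C\omega(\eta)$. Taking $t=\pm\sqrt{\omega(\eta)}$ in \eqref{eq:upper} yields $\ip{\xi(x_0)}e^2\le C\omega(\eta)$.

The matrix $\nabla^2V_{\mu'}(x_0)+kI$ is $o(\eta)$-close to $M(x_0)$, and its eigenvalue for $e$ is $O(\eta)$. Hence, $\cof M(x_0)=O(1)ee^\top+O(\eta)$. With \eqref{eq:slow}, we conclude that $\ip{(\cof M)\xi}\xi\le C\omega(\eta)$ on $S\cap\{m\le\eta/2\}$. Since $\ip{Mv}v\det M=\ip{(\cof M)\xi}\xi$, \eqref{eq:density} gives
\[
\omega(\eta/2)\le C\,|S\cap\{0<m<\eta/2\}|\;\omega(\eta)\le\omega(\eta)/4
\]
for all small $\eta$. Iterating, $\omega(2^{-j}\eta)\le4^{-j}\omega(\eta)$, which contradicts \eqref{eq:slow}.

\smallskip\noindent\emph{Step 6: Conclusion.}
By Lemma~\ref{lem:index}, $\Theta$ has exactly one fixed point. A global minimizer exists, since $J$ is $W_1$-Lipschitz and $\Ball$ is compact. All local minimizers are fixed points, and so are all KKT points, by Theorem~\ref{thm:fold}. This proves all claims for regular centers, and Lemma~\ref{lem:regular} gives \eqref{eq:global}.

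Finally, let $\mu$ be a KKT point for an arbitrary absolutely continuous center, and let $k=2\lambda\ge\kappa(\mu)$. If $k=0$, then by Theorem~\ref{thm:fold}(ii) $\mu$-almost every point minimizes $V_\mu$, which is excluded. So, $k>0$ and $W_2(\mu,\hat\mu)=\eps$. For the plan \eqref{eq:glue}, the integral in \eqref{eq:global} is at least $\frac k2(\eps^2-W_2(\nu,\hat\mu)^2)$. Thus, $J(\nu)\ge J(\mu)$ on the open ball, and by continuity on the closed ball.
\end{proof}

\subsection{Proofs of the Statements of Section~\ref{sec:dro}}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Here, $V_\mu=V-V(0)$. Taking $\mu=\delta_x$ shows that $J$ is fold-free if and only if $V$ has no fold, so the first claim follows from Corollary~\ref{cor:convex}.

(i) There is no fold if and only if $\ell'''=0$ on $\{\ell''<0\}$. In that case, $\ell''$ is constant on each component of this open set, so each component is also closed. The set is therefore empty or equal to $\R$.

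(ii) Let $\theta$ be the smallest eigenvalue of $G=\nabla g(x^\top x)$, with unit eigenvector $b$. By convexity of $g$,
\[
V(z)\ge V(x)+\ip G{z^\top z-x^\top x}\ge V(x)+\ip{\nabla V(x)}{z-x}+\theta\norm{z-x}^2 .
\]
Since $n>r$, there is a unit vector $a$ with $x^\top a=0$. The second derivative of $V$ in the direction $ab^\top$ is $2\theta$. Hence, $\kappa_V(x)=(2\theta)^-$ and $D^V_{\kappa_V(x)}(\cdot,x)\ge0$. By Taylor's formula, $x$ is not a fold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mv}]
With $\nu=\ip w\cdot_\#\mu$, we have $V_\mu(x)=-r_\nu(\ip wx)$. Write $q(\nu)=(\E^\nu[s],\E^\nu[s^2])$. We use that a $C^1$ function $\Phi$ without critical points on an open convex set is quasiconcave if and only if it is pseudoconcave~\cite{CF}; i.e.,
\begin{equation}\label{eq:pseudo}
\ip{\nabla\Phi(q)}{q'-q}\le0\quad\Longrightarrow\quad\Phi(q')\le\Phi(q).
\end{equation}

Suppose that the KKT conditions are sufficient, so that all statements of Theorem~\ref{thm:fold} hold. Let $\nu=\frac1N\sum_i\delta_{s_i}$ be non-Dirac, with $N\ge3$, and let $\mu$ be a finitely supported measure projecting to $\nu$. If $\kappa(\mu)=0$, Theorem~\ref{thm:fold}(ii) makes $r_\nu'$ non-increasing on $\supp\nu$, contrary to risk aversion. So, $\kappa(\mu)>0$, and fold-freeness gives $\prod_ir_\nu'''(s_i)=0$. Each factor is analytic on the complement of the diagonal in $\R^N$, which is connected. Hence, one factor vanishes identically, and by symmetry all do.

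Given $s\in\R$, every $\nu$ is a limit of empirical measures with an atom at $s$. Therefore, $r_\nu'''\equiv0$ for all non-Dirac $\nu$. Thus, $r_\nu(s)=a_\nu s+b_\nu s^2$, with $b_\nu>0$ by risk aversion. By Assumption~\ref{ass:smooth}(ii), $R$ is constant on each fiber of $q$ in $\Dom$, so that $R=\Phi\circ q$. Applying the same formula to $\nu$ and its nearby affine images shows that $\Phi$ is $C^1$, with $\nabla\Phi(q(\nu))=(a_\nu,b_\nu)$.

Now, let $\mu$ and $\mu'$ be supported on the line $\R w$, with non-Dirac projections $\nu$ and $\nu'$. On this line, the integrand in \eqref{eq:global} equals $V_\mu(z)-V_\mu(x)$. By Lemma~\ref{lem:regular}, \eqref{eq:pseudo} therefore holds whenever its left-hand inequality is strict. Since $\nabla\Phi\ne0$, it holds in general by continuity.

Conversely, let $R=\Phi\circ q$ with $\Phi$ quasiconcave. Then, $r_\nu(s)=\ip{\nabla\Phi(q(\nu))}{(s,s^2)}$, and $\nabla\Phi\neq0$ by risk aversion. So, $J$ is fold-free, and every KKT point $\mu$ is mixture-stationary. By \eqref{eq:pseudo}, $J(\mu')\ge J(\mu)$ for every feasible $\mu'$ with non-Dirac projection. The remaining $\mu'$ are limits of their mixtures with $\mu$, and continuity of $J$ concludes the proof.
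\end{proof}

\end{document}
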